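# A Short Proof of the Recovery Guarantee for Active Hierarchical Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

The ActiveCluster algorithm of Krishnamurthy, Balakrishnan, Xu and Singh (2012) recovers all clusters of size $\Omega(\log n)$ in a hierarchy on $n$ objects from $O(n\log^2 n)$ noisy similarities. We give a short, self-contained proof of this guarantee. The original argument first shows that every random sample is balanced and then analyzes the noise. We remove the first step: the probability that a sample misleads an object is at most twice the probability that it misses a randomly thinned cluster, and this is bounded in one line. The proof also supplies the dependence on the branching factor and the noise level, which the original statement omits and which we show to be necessary.

## 1. Introduction

ActiveCluster builds a hierarchy from the top down. To split a cluster, it draws $s$ objects, divides them into *seeds* with a flat clustering subroutine, and sends every other object to the seed it resembles most on average. Theorem 1 of Krishnamurthy et al. (2012) says that a sample of logarithmic size is enough, and bounds the number of measurements and the running time.

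The main obstacle in the analysis is that the seeds have random sizes, and an average over a small seed is unreliable. The original proof therefore has three phases, each with its own union bound. Concentration inequalities show that all samples are balanced, an assumption shows that the subroutine succeeds, and a noise bound shows that the averages are accurate.

In this paper we show that no lower bound on the seed sizes is needed. A seed of size $m$ misleads an object with probability at most $2(1-q)^m$, where $q$ measures the signal-to-noise ratio. The factor $(1-q)^m$ is also the probability that the seed contains no marked object, if objects are marked independently with probability $q$. It therefore suffices to bound the probability that a random sample misses a set. One union bound then gives recovery, and the sum appearing in that bound also gives the cost of the algorithm. The proof uses no external concentration inequality, and its requirement on $s$ is linear in the balance factor where the original is quadratic.

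## 2. Related Work

The algorithm, the assumptions and the theorem are due to Krishnamurthy et al. (2012), following work of Eriksson et al. (2011) on active hierarchical clustering under a different noise model. We compare with the three-phase argument laid out in their Section 3.1, and we know of no different proof. They also use elementary counts of the splits and levels of a hierarchy, which we reprove.

The closest later analyses concern a single split in the stochastic block model. Mixon and Xie (2020, Lemma 2) average an exponential error bound over the random size of the whole sample, much as we do for each seed. However, both they and Abdalla and Bandeira (2021, Proposition 1) first restrict to the event that the seeds have nearly equal sizes, which is the step we avoid.

Inequality (4) below is classical: it follows from Hoeffding's (1963) comparison of sampling with and without replacement. Our derivation borrows the random subset that Impagliazzo and Kabanets (2010) use to prove Chernoff bounds; see also Panconesi and Srinivasan (1997). Our contribution is to use this inequality in place of the sampling phase.

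## 3. Main Results

We begin with the model of Krishnamurthy et al. (2012). The similarity function $K$ is random and independent of the algorithm's own choices, and $\bar K(x,M)=\frac1{|M|}\sum_{y\in M}K(x,y)$. The subroutine $\mathcal A$ divides $s\ge k$ objects into $k$ nonempty parts in time $O(A_s)$. Logarithms are natural.

**Algorithm 1** ActiveCluster$(\mathcal A,s,C,k)$

1. If $|C|\le s$, stop.
2. Draw a uniform $s$-subset $S$ of $C$, and let $\mathcal A$ divide it into seeds $S_1,\dots,S_k$.
3. Extend the seeds to a partition of $C$, placing each $x\in C\setminus S$ with a seed that maximizes $\bar K(x,S_j)$.
4. Output the $k$ parts and recurse on each.

**Definition 1** *A hierarchy $\mathcal C^\star$ is a tree of clusters whose root is the set of all $n$ objects, and in which each non-terminal cluster is partitioned into $k\ge2$ nonempty children. It has balance factor $\eta$ if the sizes of any two siblings are within a factor $\eta$ of each other.*

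Comparing a child $D$ of $C$ with its siblings gives

$$p\,|C|\le |D|\le \frac{\eta}{1+\eta}\,|C|,\qquad\text{where } p=\frac1{1+(k-1)\eta}.\tag{1}$$

### 3.1. The Guarantee for ActiveCluster

Let $C$ be any non-terminal cluster, let $x\in C$, and let $D_x$ be the child of $C$ containing $x$. Put $\mu(x,D_x)=\min_{y\in D_x}\mathbb E K(x,y)$, and for every other child $D$ put $\mu(x,D)=\max_{y\in D}\mathbb E K(x,y)$. There are two assumptions on $K$.

**K1** $\mu(x,D_x)-\mu(x,D)\ge\gamma>0$ for every child $D\ne D_x$.

**K2** Let $M$ be a uniform $m$-subset of a child $D$. Its *deviation* is $\mu(x,D)-\bar K(x,M)$ if $D=D_x$, and $\bar K(x,M)-\mu(x,D)$ otherwise. For each $\epsilon>0$, the deviation exceeds $\epsilon$ with probability at most $2e^{-2m\epsilon^2/\sigma^2}$ (read as $0$ if $\sigma=0$).

We summarize the signal-to-noise ratio by

$$q=\frac{\gamma^2}{\gamma^2+2\sigma^2}.$$

In asymptotic statements, $k,\eta,\gamma$ and $\sigma$ are fixed.

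**Theorem 1** *Suppose that $K$ satisfies K1 and K2, and that for some constant $c_1>0$:*

**A1** *On a dataset of $m$ objects satisfying K1 and K2, $\mathcal A$ finds the first split except with probability $o(ke^{-c_1m})$.*

*Let $c=\min\{c_1,pq\}$. Then, with probability $1-o(n^2e^{-cs})$, ActiveCluster:*

**R1** *recovers every cluster with at least $s$ objects;*

**R2** *measures $O(ns\log n)$ similarities;*

**R3** *takes time $O(nA_s+ns\log n)$.*

*For R2 and R3, terminal clusters are taken to have at most $s$ objects. The probability of success is $1-o(1)$ whenever*

$$s\ge\max\Big\{\frac1{c_1},\ \frac{2}{pq}\Big\}\log n.\tag{2}$$

Three remarks relate this to the original statement. First, the condition printed there, for a constant $C_\eta$, is

$$s\ge\max\Big\{\frac{\log n}{c_1},\ \ 4(1+\eta)^2\log n,\ \ 24\,\frac{1+\eta}{\gamma^2}\log(4C_\eta kn)\Big\}.\tag{3}$$

Its constants correspond to binary splits and unit noise. For $k=2$ and $\sigma\le1$ it implies (2), since for large $n$

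$$\frac{2\log n}{pq}\le 2(1+\eta)\log n+4\,\frac{1+\eta}{\gamma^2}\log n\le\frac s4+\frac s5 .$$

For arbitrary $k$ and $\sigma$ the same calculation applies, once $1+\eta$ is replaced by $1/p$ and $\gamma$ by $\gamma/\sigma$ in (3). Section 3.3 shows that some such replacement is unavoidable, as are the qualifications on R2 and R3.

Second, we have written A1 as it is used in the original proof. The original statement displays $o(k/(c_1e^m))$, which is our A1 with rate $1$. In that case (3) still suffices, and for $k=2$ and $\sigma\le1$ we may take $c=\gamma^2/((1+\eta)(\gamma^2+2))$. This depends only on $\eta$ and $\gamma$, as claimed there.

Third, as in the original proof, A1 is applied to the samples. A sample of $C$ that meets every child is regarded as a dataset satisfying K1 and K2, whose first split is the one induced by the children. Say that $\mathcal A$ *errs at $C$* if the sample meets every child but $\mathcal A$ does not return this split. All we use from A1 is that this event has probability at most some $\delta=o(ke^{-c_1s})$.

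**Proof for R1:** Let $\mathcal L$ be the set of non-terminal clusters of $\mathcal C^\star$ with more than $s$ objects. For each $C\in\mathcal L$, draw in advance the sample, and any coins of $\mathcal A$, to be used if the algorithm is called on $C$. This does not change the law of the run, and it defines the events below whether or not $C$ is reached.

Fix $C\in\mathcal L$ with sample $S$, an object $x\in C$ and a child $D$. Say that $D$ *misleads* $x$ if $S\cap D$ is empty or has deviation at least $\gamma/2$. Suppose that no child misleads any object of $C$ and that $\mathcal A$ does not err at $C$. Then the seeds are the sets $S\cap D$, and K1 gives, for every $x$ and $D\neq D_x$,

$$\bar K(x,S\cap D_x)>\mu(x,D_x)-\tfrac\gamma2\ge\mu(x,D)+\tfrac\gamma2>\bar K(x,S\cap D).$$

So a call on $C$ returns exactly its children.

Given $|S\cap D|=m\geq 1$, the set $S\cap D$ is a uniform $m$-subset of $D$. By K2 with $\epsilon\uparrow\gamma/2$ and the inequality $e^{-u}\le1/(1+u)$, the conditional probability that $D$ misleads $x$ is at most $2e^{-m\gamma^2/(2\sigma^2)}\le2(1-q)^m$. The last bound holds trivially for $m=0$ too, with $0^0=1$.

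To average over $m$, let $T$ contain each object of $D$ independently with probability $q$. Then

$$\mathbb E(1-q)^{|S\cap D|}=\mathbb P(S\cap T=\emptyset)\le\mathbb E\Big(1-\frac s{|C|}\Big)^{|T|}=\Big(1-\frac{qs}{|C|}\Big)^{|D|}\le e^{-pqs}.\tag{4}$$

The first step conditions on $S$. The second conditions on $T$: if $i$ given objects lie outside $S$, another lies in $S$ with probability $s/(|C|-i)\ge s/|C|$. The third is the binomial theorem and the last uses (1). Hence $D$ misleads $x$ with probability at most $2e^{-pqs}$.

It remains to count. Each split raises the number of parts by $k-1$. Also, by (1), an object lying in $\ell$ non-terminal clusters satisfies $1\le n(\frac{\eta}{1+\eta})^\ell\le ne^{-\ell/(1+\eta)}$. Therefore

$$|\mathcal L|\le\frac n{k-1},\qquad\sum_{C\in\mathcal L}|C|\le(1+\eta)\,n\log n.\tag{5}$$

There are $k|C|$ pairs $(x,D)$ at $C$. By a union bound, the probability that $\mathcal A$ errs or an object is misled anywhere in $\mathcal L$ is at most

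$$\sum_{C\in\mathcal L}\big(\delta+2k|C|e^{-pqs}\big)\le\frac{n\delta}{k-1}+2k(1+\eta)\,n\log n\;e^{-pqs}.\tag{6}$$

This is $o(n^2e^{-cs})$, and it is $o(1)$ under (2). Outside this event, induction from the root shows that every cluster in $\mathcal L$ is reached and split correctly. Every non-root cluster with at least $s$ objects has its parent in $\mathcal L$, so it is recovered. ∎

**Proof for R2 and R3:** On the same event, the calls that pass step 1 are exactly those on clusters $C\in\mathcal L$. Such a call measures only pairs with one object in the sample, so it makes $O(s|C|)$ measurements and takes time $O(A_s+s|C|)$. Sum these costs using (5). The remaining calls are on disjoint sets and cost $O(n)$ in total. ∎

### 3.2. Subroutines that Require Balance

A1 places no balance condition on the input, but the guarantee for a particular subroutine may need one. For such subroutines, the original sampling phase provides samples with balance factor $2\eta+1$. Inequality (4) covers this case as well.

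**Theorem 2** *Theorem 1 holds, with $\min\{c_1,p/7\}$ in place of $c_1$, even if A1 is assumed only for datasets whose first split has balance factor at most $2/p-1$. For $k=2$ this factor is $2\eta+1$.*

**Proof:** The sample has the required balance if every child contributes at least $ps/2$ objects. Inequality (4) is valid with $1/2$ in place of $q$, so Markov's inequality gives

$$\mathbb P\big(|S\cap D|<ps/2\big)\le2^{ps/2}\,\mathbb E\,2^{-|S\cap D|}\le(2/e)^{ps/2}=o(e^{-ps/7}).$$

Thus $\mathcal A$ errs at $C$ with probability $o(ke^{-\min\{c_1,p/7\}s})$, which is all that the proof of Theorem 1 needs. ∎

The added requirement $s\ge(7/p)\log n$ follows from $s\ge(4/p^2)\log n$, because $p\le1/2$. So condition (3), read as in the first remark, remains sufficient.

### 3.3. Some Necessary Qualifications

The following examples play no part in the proof. They show that Theorem 1 departs from the printed statement only where that statement needs correction. Take $\eta=1$, $\gamma=2$ and $s=\lceil16\log n\rceil$. Let the objects carry labels from which $\mathcal A$ reads the true split whenever its sample meets every child. Then $\delta=0$, and (3) holds with $c_1=1$ for large $n$.

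**The dependence on $k$.** Take the complete $k$-ary hierarchy with $k=100$. Let $K(x,y)$ be twice the number of clusters containing both objects, with no noise. If a sample misses a child, its $k$ seeds come from at most $k-1$ children, so some child is cut and is never output.

Consider the level whose clusters have size $N\in[ks,k^2s)$. Each of its $n/N$ samples, drawn in advance, independently misses a child with probability at least $(1-2/k)^s$. This exceeds $n^{-1/3}$ for large $n$, so with probability tending to one some sample misses a child. Then that cluster or one of its children is absent from the output, and R1 fails. The same estimate at the root, with $s=\lfloor\sqrt n\rfloor$ and $k$ large, shows that $c$ must depend on $k$.

**The dependence on $\sigma$.** Take a single split into two halves, with expected similarity $2$ within a half and $0$ across. Add independent $N(0,16)$ noise to each pair, so that K2 holds with $\sigma=8$. Condition on a sample meeting both halves. For each unsampled object, the correct average minus the incorrect one is Gaussian with mean $2$ and variance at least $64/s$. These objects are therefore misplaced independently, each with probability at least $\mathbb P(N(0,1)>\sqrt s/4)=n^{-1/2-o(1)}$. Again R1 fails with probability tending to one.

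**The cost bounds.** Suppose that $K(x,y)$ is sufficiently close to $f(x)+f(y)$, where $f$ has distinct averages on distinct sets. In every call, all unsampled objects then join the same seed. An object leaves this branch of the recursion only after being sampled and compared with all unsampled objects in it, so $\Omega(n^2)$ similarities are measured. Such a $K$ has positive probability under Gaussian noise, and K1 and K2 permit it with certainty if the root is terminal. So R2 and R3 cannot hold for every outcome, or for arbitrarily large terminal clusters.

## 4. Discussion

The guarantee for ActiveCluster rests on the estimate (4) and the counts (5). The resulting bound (6) holds for all values of the parameters and needs no independence between the similarities used at different levels. It also describes the effect of noise: a cluster occupying a fraction $p$ of its parent obeys the same bound as a noiseless cluster occupying a fraction $pq$.

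We have not optimized the constant in (2), and it would be interesting to find the exact threshold for $s$ under Gaussian noise. Another question is whether the same argument extends to non-uniform sampling, which might weaken the balance condition.
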